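# Order-Optimal Private Best-Response Functions for Non-Iterative Clearing of Two-Layer Energy-Sharing Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A two-layer energy-sharing market can be cleared without iteration if each community submits its aggregate best-response function. Aggregation appears to hide the individual prosumers, but we show that the exact function can be decoded prosumer by prosumer. This paper determines how accurately the function can be submitted under differential privacy. Let $a$ be the community's price elasticity and $c_m$ the quadratic cost coefficients, and let $S=\sum_m a/(a+c_m)$, summed over price-responsive prosumers. To hide any load change of size $d$ at privacy level $\varepsilon$, the optimal uniform error is

$$\Theta\Big(\frac d\varepsilon\log^2(2+S)\Big).$$

The upper bound holds for every community and needs no bound on the loads. The lower bound holds for every community once $d/\varepsilon$ is below an explicit threshold. Under the usual scaling of the elasticity, $S$ is bounded. The entire function can then be submitted with the same order of error as a single load total, however many prosumers take part.

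## I. Introduction

Distributed generation has made local energy trading attractive to large numbers of prosumers. In the architecture of Su et al. [2], they trade in lower-layer energy-sharing markets (L-ESMs), which are coordinated by an upper-layer market (U-ESM). Liu et al. [1] showed how to clear this market under voltage constraints without iteration. Each L-ESM is replaced by a piecewise linear best-response function, and the U-ESM solves a single optimization problem.

The U-ESM thus receives a community's response to every possible price. This raises a question that is left unexamined in [1], where privacy is listed as future work: what does this function disclose, and how much accuracy must be given up to prevent the disclosure?

Related studies fall into three groups. The first replaces a subsystem by an aggregate model. Besides [1], it includes the equivalent projection method of Tan et al. [3], which seeks privacy by eliminating internal variables. Elimination alone gives no quantitative guarantee for an individual.

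The second applies differential privacy [4] to power systems. Dvorkin et al. protect loads against inference from the iterates [5] or the solution [6] of an optimal power flow problem. Ravi [7] re-identifies power plants in anonymized offer data and evaluates a private release of those data. Our object is different: an equilibrium response that must be accurate at all operating points simultaneously.

The third concerns the private release of functions. Huang and Roth [8] and Aldà and Rubinstein [9] treat distance sums and regular functions on bounded domains. The binary tree mechanism [10], [11] releases $n$ prefix sums with maximum error of order $\log^2n$. Bairaktari, Dahl and Larsen [12] and Harrison and Leeman [13] recently proved this order optimal.

These results do not determine the cost of privacy in [1]. The best-response function is obtained by eliminating the price between two sums over prosumers, so it is not itself such a sum. For $n$ prosumers, perturbing every load causes an error of order at least $\sqrt n$. We show that releasing the two sums uniformly costs order at least $\log^2 n$, whatever the mechanism. Both costs can be avoided. Our contributions are the following.

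1. **A private submission whose error is controlled by one number.** We construct the best-response functions with expected uniform error $O((d/\varepsilon)\log^2(2+S))$. There is no further dependence on the number of prosumers, their loads or their heterogeneity. A network margin derived from this error preserves voltage security with high probability.

2. **A matching lower bound for each community.** No private mechanism has a smaller order of error, provided that $d/\varepsilon$ is small on the scale of the equipment. We also show why protection is needed: the exact function can be decoded even when its price axis is removed.

Section II states the model, and Section III studies the exact function. Section IV gives the algorithms and the two bounds. Section V applies them to the test data of [1], and Section VI concludes.

## II. Market Description and Formulation

We use the model of [1] and omit the L-ESM index when only one community is involved. Write $z_+=\max\{z,0\}$.

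**Prosumers:** Prosumer $m\in\{1,\dots,n\}$ has net load $D_m\in\mathbb R$. It generates $p_m\in[0,\overline p_m]$ at cost $c_mp_m^2/2+b_mp_m$ and shares energy $x_m$. It buys $p_m^+$ from the main grid at price $w^+$ and sells $p_m^-$ at price $w^-$. Here $c_m>0$ and $0<b_m<w^-<w^+$.

**L-ESMs:** Given a base price $w^0$, the sharing price is $w=w^0-aX$, where $a>0$ and $X=\sum_mx_m$. The Nash equilibrium is the unique solution of the following problem [2, Prop. 3]:

$$
\begin{aligned}
\min\ &\sum_m\Big(\frac{c_m}2p_m^2+b_mp_m+w^+p_m^+-w^-p_m^--w^0x_m+\frac a2x_m^2\Big)+\frac a2X^2\\
\text{s.t. }&D_m+x_m+p_m^-=p_m+p_m^+,\qquad 0\le p_m\le\overline p_m,\qquad p_m^\pm\ge0 .
\end{aligned}\tag{1}
$$

The nodal injection is $P=\sum_m(p_m-D_m)$. The L-ESM is represented by its best-response functions $X(w^0)$ and $P(X)$.

**U-ESM:** There are $N$ L-ESMs. Let $\mathcal F\subseteq\mathbb R^N$ be the set of injections for which the AC branch flow equations have a solution within the voltage, current and reactive-power limits. The substation supplies the balance, as in the revised version of [1]. With $\mathcal L$ denoting the least network loss at given injections, the U-ESM solves

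$$
\min\ \mathcal L\big((P_i(X_i))_i\big)\quad\text{s.t.}\quad\sum_iX_i=0,\qquad(P_i(X_i))_i\in\mathcal F.\tag{2}
$$

**Privacy:** We protect the loads. Equipment and tariffs are treated as known, and the L-ESM operator is trusted by its members. Following [5], [6], two load vectors are *neighbors* if they differ in one coordinate by at most $d$. A randomized submission $M$ is *$\varepsilon$-private* if

$$\Pr[M(D)\in A]\le e^\varepsilon\Pr[M(D')\in A]$$

for all neighbors $D,D'$ and all events $A$.

The U-ESM chooses its operating point after seeing the submitted functions $\widehat P$ and $\widehat X$. We therefore measure their error uniformly on $\mathbb R$:

$$\operatorname{err}=\max\big\{\sup|\widehat P-P|,\ \sup|\widehat X-X|\big\}.$$

## III. Structural Properties of the Best-Response Function

Normalize the sharing price and the tariff spread by

$$t=\frac{w-w^-}{a},\qquad\Delta=\frac{w^+-w^-}{a}.$$

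The lowest and highest injections of prosumer $m$ are

$$
\ell_m=\min\Big\{\overline p_m,\frac{w^--b_m}{c_m}\Big\}-D_m,\qquad
u_m=\min\Big\{\overline p_m,\frac{w^+-b_m}{c_m}\Big\}-D_m .
$$

Call $m$ *flexible* if $u_m>\ell_m$. In that case put

$$s_m=\frac a{a+c_m},\qquad\theta_m=\ell_m+\frac{u_m-\ell_m}{s_m}.$$

Otherwise put $s_m=0$ and $\theta_m=\ell_m$. A change of $D_m$ translates $\ell_m$, $u_m$ and $\theta_m$ together and leaves $s_m$ unchanged. Define

$$S=\sum_ms_m,\qquad\Lambda=\log(2+S).$$

The number $S$ bounds the loop gain of the pricing rule, that is, the elasticity times the response of total generation to the sharing price.

The first lemma writes the operating modes of [1] in closed form.

**Lemma 1.** *Define*

$$
\begin{aligned}
Y(t)&=\sum_m\ell_m+\sum_ms_m\big[(t-\ell_m)_+-(t-\theta_m)_+\big],\\
G(t)&=\sum_m(t-u_m-\Delta)_+-\sum_m(\ell_m-t)_+,
\end{aligned}\tag{3}
$$

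*and $Z=Y+G$. For all $t\in\mathbb R$,*

$$P(Z(t))=Y(t),\qquad X\big(w^-+at+aZ(t)\big)=Z(t).\tag{4}$$

*Lowering one load by $h\ge0$ raises each value $Z(t)$ by an amount in $[0,h]$.*

Appendix A contains the proof. Here $Y$ is the injection and $G$ is the net purchase from the main grid.

Call a pair $(Y,G)$ *admissible* if both functions are continuous, piecewise linear and non-decreasing, and their sum maps onto $\mathbb R$. The pair (3) is admissible.

**Lemma 2.** *Every admissible pair defines non-decreasing functions $P$ and $X$ through (4), with Lipschitz constants at most $1$ and $1/a$, respectively. Let $(\widehat Y,\widehat G)$ be another admissible pair. Suppose that for every $t$ there is a $t'$ with*

$$|t-t'|\le E,\qquad|\widehat Y(t)-Y(t')|\le E,\qquad|\widehat G(t)-G(t')|\le E .$$

*Then the functions defined by $(\widehat Y,\widehat G)$ satisfy $\operatorname{err}\le2E$.*

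*Proof.* Over any interval, the increments of $Y$, $Z$ and $t+Z$ are nonnegative and are ordered in this sequence. This proves the first claim.

Put $\delta_Y=\widehat Y(t)-Y(t')$ and $\delta_G=\widehat G(t)-G(t')$. By the first claim, $P(\widehat Z(t))=Y(t')+\rho(\delta_Y+\delta_G)$ for some $\rho\in[0,1]$. Hence

$$\big|\widehat P(\widehat Z(t))-P(\widehat Z(t))\big|=|(1-\rho)\delta_Y-\rho\delta_G|\le E .$$

Likewise, at $w^0=w^-+at+a\widehat Z(t)$ there is a $\rho'\in[0,1]$ with

$$|\widehat X(w^0)-X(w^0)|=|(1-\rho')(\delta_Y+\delta_G)-\rho'(t-t')|\le2E .$$

As $t$ varies, these arguments cover $\mathbb R$. ∎

**Remark 1.** Lemma 2 tolerates an error along the price axis. The slope of $G$ can be $n$, whereas that of $Y$ is at most $S$. A large vertical error in a steep part of $G$ can therefore be read as a small horizontal one, which has little effect on $Y$. This is how the dependence on $n$ will be removed.

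We next examine what the exact function discloses. Put $\ell_{\max}=\max_m\ell_m$, and call $m$ an *anchor* if $\theta_m>\ell_{\max}$.

**Proposition 1.** *Suppose that an anchor $m_0$ exists and that $\ell_{\max}<\min_mu_m+\Delta$. Suppose also that the $\ell_m$, together with the $\theta_m$ of flexible prosumers, are pairwise distinct, as they are for almost every load vector.*

*Then one pass over the breakpoints of $P(X)$ recovers $(\ell_{\max}-\ell_m,\ s_m)$ for every prosumer with $\ell_{m_0}\le\ell_m<\ell_{\max}$. It uses no prices and no knowledge of $a$ or $n$. Given also $X(w^0)$, $a$ and $w^-$, one recovers $\ell_{\max}$.*

Appendix B contains the proof. The number $\ell_m$ equals $-D_m$ up to a constant fixed by equipment and tariff. When the $c_m$ are distinct, $s_m$ identifies a flexible prosumer from one clearing interval to the next. Repeated submissions then reveal the changes in its load. The other prosumers appear as an anonymous list.

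## IV. Private Best-Response Function and Market-Clearing Algorithm

The sums in (3) are built from functions of the form

$$F(t)=\sum_{j=1}^M(t-z_j)_+=\max_{0\le k\le M}\,(kt-L_k),\tag{5}$$

where $L_k$ is the sum of the $k$ smallest $z_j$. This is the classical conjugacy with the Lorenz curve [14]. Algorithm 1 combines it with noise on sorted data, as in Hay et al. [15], and a blockwise binary tree mechanism [10], [11]. We write $\mathrm{Lap}(\lambda)$ for a centered Laplace variable of scale $\lambda$, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

**Algorithm 1: Private Computation of $F(t)$**

*Input:* a list $z_1,\dots,z_M$, a block length $B=2^{g-1}$ and a scale $\lambda$.

1. Sort the list increasingly. Cut it into blocks of length $B$, padding the last block with zeros.
2. Add independent $\mathrm{Lap}(g\lambda)$ noise to the sum over each dyadic interval of each block.
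3. Form $\widehat L_k$ from the noisy totals of complete blocks and at most $g$ noisy dyadic sums of the next block. Set $\widehat L_0=0$.
4. Return $\widehat F(t)=\max_{0\le k\le M}(kt-\widehat L_k)$.

**Lemma 3.** *If some entries of the list move in a common direction by a total of $h$, the probability of any output event changes by a factor of at most $e^{h/\lambda}$. Moreover, there is a random $T\ge0$ such that*

$$F(t-T/B)-T\le\widehat F(t)\le F(t+T/B)+T\quad\text{for all }t,\tag{6}$$

*and $\|T\|_r\le4g(g+r)\lambda$ for all $r\ge2$. If $M\le B$, then also $\sup|\widehat F-F|\le T$.*

Appendix C contains the proof.

Algorithm 1 handles $G$ directly. The function $Y$ has unequal weights and must be approximated vertically. We round its weights at random, leaving $O(1+S^2)$ terms of equal weight. The rounding error would grow with the spread of the loads, so we correct it using individually perturbed loads.

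**Algorithm 2: Private Computation of $X(w^0)$ and $P(X)$**

*Input:* the L-ESM data, $d$ and $\varepsilon$.

1. Let $K$ be the least power of two with $K\ge\max\{1,S\}$. Set $B=2K^2$ and $\lambda=6d/\varepsilon$.
2. Draw independent $\nu_m\in\{\lfloor Ks_m\rfloor,\lceil Ks_m\rceil\}$ with means $Ks_m$. Redraw the whole vector until $\sum_m\nu_m\le B$. Set $e_m=s_m-\nu_m/K$.
3. Draw independent $\zeta_0,\dots,\zeta_n\sim\mathrm{Lap}(\lambda)$. Set $\widetilde\Sigma=\sum_m\ell_m+\zeta_0$, $\ \widetilde\ell_m=\ell_m+\zeta_m$ and $\widetilde\theta_m=\theta_m+\zeta_m$.
4. Run Algorithm 1 with scale $\lambda$ on the lists $(-\ell_m)_m$ and $(u_m+\Delta)_m$, obtaining $\widehat F_1$ and $\widehat F_2$.
5. Run Algorithm 1 with scale $K\lambda$ on the list with $\nu_m$ copies of each $\ell_m$, and on the list with $\nu_m$ copies of each $\theta_m$, obtaining $\widehat F_3$ and $\widehat F_4$.
6. Set $\widehat G(t)=\widehat F_2(t)-\widehat F_1(-t)$ and $\widehat Y(t)=\sup_{t'\le t}\widetilde Y(t')$, where
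$$\widetilde Y(t)=\widetilde\Sigma+\frac{\widehat F_3(t)-\widehat F_4(t)}K+\sum_me_m\big[(t-\widetilde\ell_m)_+-(t-\widetilde\theta_m)_+\big].$$
7. Return the functions $\widehat X$ and $\widehat P$ that $(\widehat Y,\widehat G)$ defines through (4).

**Proposition 2 (Upper bound).** *Algorithm 2 is $\varepsilon$-private. There is an absolute constant $C_1$ such that, for every L-ESM and every $D\in\mathbb R^n$,*

$$\mathbb E\operatorname{err}\le C_1\frac d\varepsilon\Lambda^2 .$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\operatorname{err}\le C_1\frac d\varepsilon\Lambda\Big(\Lambda+\log\frac1\delta\Big).\tag{7}$$

*The outputs are non-decreasing and piecewise linear with $O(n+S^2)$ pieces. They are computed in $O((n+S^2)\log(n+1))$ expected arithmetic operations.*

Appendix D contains the proof.

A matching lower bound needs some condition on the equipment. For example, if $\sum_m(u_m-\ell_m)\le d/\varepsilon$, then one noisy constant approximates $P$ to order $d/\varepsilon$, whatever $S$ is.

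**Assumption 1.** With $\omega=\sqrt S\,d/\varepsilon$, we have $\Delta\ge\omega$ and $\sum_{m:\,\theta_m-\ell_m\ge\omega}s_m\ge S/2$.

This condition does not involve the loads. Every fixed L-ESM satisfies it once $d/\varepsilon$ is small enough.

**Proposition 3 (Lower bound).** *There are absolute constants $C_2>0$ and $n_0$ with the following property. Fix any equipment, tariffs and elasticity, and let $0<\varepsilon\le1/2$.*

1. *Every $\varepsilon$-private $\widehat P$ satisfies $\sup_D\mathbb E\sup|\widehat P-P|\ge d/(16\varepsilon)$.*
2. *Under Assumption 1, every $\varepsilon$-private $\widehat P$ satisfies*
$$\sup_D\mathbb E\sup|\widehat P-P|\ge C_2\frac d\varepsilon\Lambda^2 .$$
3. *If $n\ge n_0$ and $\Delta\ge nd/\varepsilon$, every $\varepsilon$-private release of the pair $(Y,Z)$, as functions of the sharing price, has worst-case expected uniform error at least $C_2(d/\varepsilon)\log^2n$.*

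Appendix E contains the proof. Part 2 shows that Algorithm 2 is optimal up to an absolute constant for each community that satisfies Assumption 1. Part 3 shows that the horizontal errors of Remark 1 are essential.

It remains to clear the market. Let

$$\mathcal F_\eta=\{P\in\mathbb R^N:P+[-\eta,\eta]^N\subseteq\mathcal F\}.$$

Take $\eta$ to be the largest right-hand side of (7) over all L-ESMs, with $\delta$ replaced by $\delta/N$.

**Algorithm 3: Private Non-Iterative Clearing**

1. Each L-ESM runs Algorithm 2 and submits $\widehat P_i$.
2. The U-ESM solves (2) with $\widehat P_i$ and $\mathcal F_\eta$ in place of $P_i$ and $\mathcal F$. It announces the quantities $X_i^*$.
3. Each L-ESM uses its own exact function to set a base price with $X_i(w_i^0)=X_i^*$.

**Proposition 4.** *The submissions and announced quantities are jointly $\varepsilon$-private. Whenever Step 2 returns a solution, the shared energy balances exactly. Outside an event of probability at most $\delta$, any such solution has the following properties.*

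1. *The actual injections lie in $\mathcal F$.*
2. *Suppose that $\mathcal L$ is $L$-Lipschitz on $\mathcal F$ in the maximum norm. Then the actual loss exceeds the optimal value of (2), with $\mathcal F$ replaced by $\mathcal F_{2\eta}$, by at most $2L\eta$.*

*Proof.* Each load enters only one submission, and Step 2 is post-processing. Step 3 gives the balance. By a union bound, $\sup|\widehat P_i-P_i|\le\eta$ for all $i$ with probability at least $1-\delta$. On this event, part 1 follows from the definition of $\mathcal F_\eta$.

Any balanced schedule whose true injections lie in $\mathcal F_{2\eta}$ is then feasible in Step 2. Passing between true and submitted injections changes its loss by at most $L\eta$, and the same holds for $X^*$. This gives part 2. ∎

Part 1 remains valid if Step 2 uses an inner approximation of $\mathcal F_\eta$.

## V. Case Study

### A. Setup

We evaluate the results analytically for the data in the first version of [1], reading its random ranges as independent and uniform. No simulations are reported. In the units of [1], $w^+=0.2$, $w^-=0.05$ and

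$$na\in[2.5,5]\times10^{-3},\quad c_m\in[0.5,1]\times10^{-3},\quad b_m\in[0.01,0.05],\quad\overline p_m\in[0,40].$$

The loads of a community range over an interval of length 10 or 20 kW, whose upper end we call $\overline D$.

### B. Disclosure by the Exact Function

Take $n=100$, and put

$$q_m=\frac{w^--b_m}{c_m},\qquad\kappa_m=\min\{\overline p_m,q_m\},\qquad V_m=\overline D-D_m .$$

Then $\ell_m+\overline D=\kappa_m+V_m\in[0,60]$, while $\Delta\ge3000$, $s_m\le1/11$ and $u_m=\overline p_m-D_m$. If $\overline p_m\ge q_m+6$, then $\theta_m-\ell_m\ge66$, so $m$ is an anchor.

On $[0,40]$, the density of $q_m$ is $3/160$, and that of $\kappa_m$ at $y$ is $(280-6y)/6400$. It follows that

$$\Pr[\overline p_m\ge q_m+6\mid\kappa_m=y]=\frac{102-3y}{280-6y}\ge\frac14\qquad(0\le y\le20).$$

Also,

$$\Pr[\kappa_m+V_m\le20]\ge\int_0^{20}\Big(1-\frac y{20}\Big)\frac{280-6y}{6400}\,dy=\frac38 .$$

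Let $n'$ count the prosumers with $\kappa_m+V_m\le20$. They have the lowest values of $\ell_m$. By conditioning on all $(\kappa_m,V_m)$, the probability that the $j$ lowest prosumers include no anchor is at most

$$\mathbb E\,(3/4)^{\min\{j,n'\}}\le(3/4)^j+(29/32)^{100}.$$

The sum over $1\le j\le100$ is below $3.01$. Thus the decoding of Proposition 1 exposes, on average, **more than 96 of the 100 prosumers**.

### C. Accuracy Comparison

For every $n$, these data give $S\le na/\min_mc_m\le10$ and $\Delta\ge30n$. Table I compares three private submissions as $n$ grows, for $\varepsilon\le1/2$ and $d/\varepsilon\le30$ kW.

**Table I.** Expected uniform error in units of $d/\varepsilon$, in the worst case over all $D\in\mathbb R^n$.

| Submission | Error |
|---|---|
| Exact functions of loads perturbed by $\mathrm{Lap}(d/\varepsilon)$ | $\Omega(\sqrt n)$ |
| Any private release of $(Y,Z)$ against the sharing price | $\Omega(\log^2n)$ |
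| Algorithm 2 | $\Theta(1)$ |

The first row holds because $P(-\infty)=\sum_m\ell_m$ accumulates $n$ independent errors. The other rows follow from Propositions 2 and 3. The comparison is asymptotic. Our constants are not optimized, and we do not claim a numerical advantage at $n=100$.

## VI. Conclusion

Exact best-response functions disclose individual prosumers. The optimal cost of protecting their loads is a uniform error of order $(d/\varepsilon)\log^2(2+S)$, where the lower bound holds under Assumption 1. The cost is governed by the loop gain of the pricing rule and stays bounded under the scaling used in [1], [2].

The guarantee covers the submissions and everything computed from them. It does not cover equipment parameters, locally posted prices, metering or settlement. Protecting these as well, and sharpening the constants, remain open.

## Appendix A: Proof of Lemma 1

Put $y_m=p_m-D_m$, and write the multiplier of the balance constraint as $w^-+a\mu_m$. With $p_m^+=(x_m-y_m)_+$ and $p_m^-=(y_m-x_m)_+$, the KKT conditions of (1) are

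$$\mu_m=t-x_m\in[0,\Delta],\qquad y_m=\phi_m(\mu_m):=\min\Big\{\overline p_m,\frac{w^-+a\mu_m-b_m}{c_m}\Big\}-D_m,$$

together with $\mu_m=0$ if $x_m<y_m$, and $\mu_m=\Delta$ if $x_m>y_m$. The bound $p_m\ge0$ is automatic because $b_m<w^-$.

The function $\phi_m$ is non-decreasing, with $\phi_m(0)=\ell_m$ and $\phi_m(\Delta)=u_m$. For flexible $m$, it has slope $a/c_m=s_m/(1-s_m)$ until it reaches $u_m$, which happens at $\mu_m=\theta_m-u_m$. Hence $0\le\theta_m-u_m\le\Delta$ for every $m$. Substitution shows that the following values satisfy the conditions. The modes are numbered as in [1].

| Range of $t$ | $x_m$ | $y_m$ | Mode |
|---|---|---|---|
| $t\le\ell_m$ | $t$ | $\ell_m$ | 3 |
| $\ell_m\le t\le\theta_m$ | $\ell_m+s_m(t-\ell_m)$ | $x_m$ | 1 |
| $\theta_m\le t\le u_m+\Delta$ | $u_m$ | $u_m$ | 4 |
| $t\ge u_m+\Delta$ | $t-\Delta$ | $u_m$ | 2 |

Summation gives $\sum_my_m=Y(t)$ and $\sum_mx_m=Z(t)$. These values therefore solve (1) at $w^0=w^-+at+aZ(t)$, which proves (4).

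Finally, $x_m=\ell_m+\psi_m(t-\ell_m)$, where $\psi_m$ does not depend on the load and has slopes in $[0,1]$. Raising $\ell_m$ by $h$ thus raises $x_m$ by an amount in $[0,h]$. ∎

## Appendix B: Proof of Proposition 1

For $t<\min_mu_m+\Delta$, away from breakpoints,

$$G'(t)=k:=\#\{m:\ell_m>t\},\qquad Y'(t)=\sigma:=\sum_{m:\,\ell_m<t<\theta_m}s_m .$$

The slope of $P$ at $Z(t)$ is $\rho=\sigma/(\sigma+k)$ whenever $\sigma+k>0$. For $t<\ell_{\max}$ we have $k\ge1$, so $\rho<1$. Just above $\ell_{\max}$ we have $k=0$, and the anchor gives $\sigma>0$. Hence $Z(\ell_{\max})$ is the left endpoint of the first segment of slope one.

Move left from this endpoint.

- Passing a point $\theta_m$ of a flexible prosumer increases $\sigma$ and preserves $k\ge1$. Thus $\rho$ strictly increases.
- Passing a point $\ell_m$ increases $k$ by one and decreases $\sigma$ by $s_m\ge0$. Thus $\rho$ strictly decreases, if it was positive.

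Until a flat segment is reached, every event is therefore a visible breakpoint of known type. Counting the decreases gives $k$ on each segment, and then $\sigma=k\rho/(1-\rho)$. The jumps of $\sigma$ give the $s_m$.

A segment of horizontal length $h$ corresponds to a $t$-interval of length $(1-\rho)h/k$. Summing these lengths gives the differences $\ell_{\max}-\ell_m$. No flat segment occurs for $t\in(\ell_{m_0},\ell_{\max})$, since there $\sigma\ge s_{m_0}>0$.

Finally, $Z$ is strictly increasing near $\ell_{\max}$. There is thus a unique $w^0$ with $X(w^0)=Z(\ell_{\max})$, and (4) gives $\ell_{\max}=(w^0-w^-)/a-X(w^0)$. ∎

## Appendix C: Proof of Lemma 3

**Privacy.** If the entries move in a common direction by a total of $h$, every order statistic moves in that direction, and their sum moves by $h$. The sorted list therefore changes by $h$ in the 1-norm. Each position lies in $g$ dyadic intervals, so the vector of dyadic sums changes by at most $gh$ in the 1-norm. The ratio of the Laplace densities is at most $e^{h/\lambda}$, and the remaining steps are post-processing.

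**Accuracy.** We use the following fact. For $\beta>0$, $\gamma\ge0$ and $r\ge1$,

$$\mathbb E\,e^{|U|/\beta}\le e^\gamma\quad\Longrightarrow\quad\|U\|_r\le\beta(\gamma+r).\tag{8}$$

Indeed, by Markov's inequality, $(|U|/\beta-\gamma)_+$ is stochastically dominated by a standard exponential variable, whose $L^r$ norm is at most $r$.

Let $W_j$ be the largest absolute error among the $B$ noisy prefix sums within block $j$. Each such error is a sum of at most $g$ independent variables $\xi\sim\mathrm{Lap}(g\lambda)$, and $\mathbb E\,e^{\pm\xi/(2g\lambda)}=4/3$. Hence

$$\mathbb E\,e^{W_j/(2g\lambda)}\le2B(4/3)^g=(8/3)^g\le e^g .$$

By (8), $\|W_j\|_r\le2g(g+r)\lambda$.

Put $T=\max_j(W_1+\dots+W_j)/j$, with $T=0$ for an empty list. The $W_j$ are independent and identically distributed, so their averages form a reverse martingale. Doob's inequality gives $\|T\|_r\le2\|W_1\|_r$ for $r\ge2$. Moreover,

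$$|\widehat L_k-L_k|\le\lceil k/B\rceil\,T\le T+kT/B .$$

Substitution in (5) gives (6). If $M\le B$, then $|\widehat L_k-L_k|\le T$ for all $k$, which gives the last claim. ∎

## Appendix D: Proof of Proposition 2

**1. Privacy.** The numbers $s_m$ and $\theta_m-\ell_m$, and the law of $\nu$, do not depend on the loads. Fix $\nu$. The output is a function of six independently randomized releases:

$$\widetilde\Sigma,\qquad(\widetilde\ell_m)_m,\qquad\widehat F_1,\ \widehat F_2,\ \widehat F_3,\ \widehat F_4 .$$

Between neighbors, the inputs of the first four change by at most $d$, and their scale is $\lambda$. The inputs of the last two move in a common direction by a total of at most $\nu_md\le Kd$, and their scale is $K\lambda$. By the Laplace mechanism [4] and Lemma 3, each release is $(\varepsilon/6)$-private. Composition gives $\varepsilon$.

**2. The rounding correction.** Define

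$$R_\ell=\sup_t\Big|\sum_me_m\big[(t-\ell_m-\zeta_m)_+-(t-\ell_m)_+\big]\Big|,$$

and define $R_\theta$ in the same way with $\theta_m$ in place of $\ell_m$. Fix $r\ge2$.

First omit the redrawing in Step 2 of the algorithm. Then the $e_m$ are independent and centered, with $|e_m|\le1$ and

$$\sum_m\mathbb E\,e_m^2\le\sum_m\frac{Ks_m}{K^2}\le1 .$$

We have

$$(t-\ell_m-\zeta_m)_+-(t-\ell_m)_+=-\zeta_m\int_0^1\mathbf 1\{\ell_m+y\zeta_m<t\}\,dy .$$

Fix $y$ and $\zeta$, and order the prosumers by $\ell_m+y\zeta_m$. As $t$ varies, the sums $\sum_me_m\zeta_m\mathbf 1\{\ell_m+y\zeta_m<t\}$ are partial sums of independent centered variables. Their final value $U=\sum_me_m\zeta_m$ does not depend on the order. Applying Doob's inequality conditionally on $\zeta$, averaging over $\zeta$, and using Minkowski's inequality in $y$, we obtain

$$\|R_\ell\|_r\le2\|U\|_r .$$

Next,

$$\mathbb E\,e^{\pm U/(2\lambda)}=\prod_m\mathbb E\frac1{1-e_m^2/4}\le\prod_m\Big(1+\frac{\mathbb E\,e_m^2}3\Big)\le e^{1/3}.$$

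Thus $\mathbb E\,e^{|U|/(2\lambda)}\le e^2$, and (8) gives $\|U\|_r\le2(2+r)\lambda$.

Since $\mathbb E\sum_m\nu_m=KS\le B/2$, a draw is accepted with probability at least $1/2$. Conditioning on acceptance multiplies $L^r$ norms by at most $\sqrt2$. For the actual algorithm, therefore,

$$\|R_\ell\|_r,\ \|R_\theta\|_r\le6(2+r)\lambda.\tag{9}$$

**3. The vertical error in $Y$.** Let $T_1,\dots,T_4$ be the variables of Lemma 3 for the four calls. The last two lists have at most $B$ entries. Since $s_m=\nu_m/K+e_m$,

$$\sup|\widetilde Y-Y|\le E_Y:=|\zeta_0|+\frac{T_3+T_4}K+R_\ell+R_\theta .$$

Because $Y$ is non-decreasing, the running supremum $\widehat Y$ satisfies the same bound. The function $\widehat G$ is non-decreasing and has slope $n$ at both ends. Hence $(\widehat Y,\widehat G)$ is admissible.

**4. The horizontal error in $G$.** Put $E_G=T_1+T_2$ and $\tau=E_G/B$. Applying (6) to $\widehat F_1$ and $\widehat F_2$ gives

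$$G(t-\tau)-E_G\le\widehat G(t)\le G(t+\tau)+E_G .$$

By continuity, some $t'\in[t-\tau,t+\tau]$ satisfies $|\widehat G(t)-G(t')|\le E_G$. Since $Y$ is $S$-Lipschitz and $S\le B$,

$$|\widehat Y(t)-Y(t')|\le E_Y+S\tau\le E_Y+E_G .$$

Lemma 2 therefore applies with $E=E_Y+E_G$.

**5. The bounds.** Here $g=2+2\log_2K$, so $2\le g=O(\Lambda)$. Lemma 3, applied conditionally on $\nu$, and (9) give

$$\|\operatorname{err}\|_r\le2\lambda\big[r+16g(g+r)+12(2+r)\big]\le46\,g(g+r)\lambda .$$

Taking $r=2$ bounds the expectation. Taking $r=2+\log(1/\delta)$ and using $\Pr[\operatorname{err}>e\|\operatorname{err}\|_r]\le e^{-r}$ gives (7).

The four padded lists have $O(n+S^2)$ entries in total. The upper envelopes, their sums and the running supremum have $O(n+S^2)$ pieces and are computed by sorting and sweeping. Step 2 of the algorithm needs at most two draws on average. ∎

## Appendix E: Proof of Proposition 3

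We use the following case of [12, Theorem 2]; see also [13].

> There are absolute constants $C_0>0$ and $J_0\ge2$ such that, for $J\ge J_0$, every $(1/2)$-differentially private mechanism $M:\{0,1\}^J\to\mathbb R^J$ satisfies
> $$\max_{v}\ \mathbb E\max_{k\le J}\Big|M_k(v)-\sum_{j\le k}v_j\Big|\ge C_0\log^2J.\tag{10}$$
> Here neighboring inputs differ in one bit, and the mechanism sees its whole input at once.

Put $H=d\lfloor1/(2\varepsilon)\rfloor$, so that $d/(4\varepsilon)\le H\le d/(2\varepsilon)$. By chaining neighbors, moving one load by $H$ changes output probabilities by a factor of at most $e^{1/2}$. Let $\eta^*$ denote the worst-case expected uniform error of the mechanism under consideration.

**Part 1.** Take $D$ and $D'$ differing by $H$ in one coordinate, with best-response functions $P$ and $P'$. At a sufficiently negative argument $\xi$, each function equals its own $\sum_m\ell_m$, so the two values differ by $H$. Therefore

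$$2\eta^*\ge e^{-1/2}\,\mathbb E_D\big[|\widehat P(\xi)-P(\xi)|+|\widehat P(\xi)-P'(\xi)|\big]\ge e^{-1/2}H .$$

It follows that $\eta^*\ge H/4\ge d/(16\varepsilon)$.

**Part 2.** Put $J=\lfloor\sqrt S/2\rfloor$. By part 1, we may assume that $S$ exceeds any chosen absolute constant. In particular, take $J\ge J_0$. Note that $J\le J^2\le S/4<n$.

Mark any $J$ prosumers and number them $1,\dots,J$. Given $v\in\{0,1\}^J$, choose the loads so that

$$\ell_j=(J+1-j+v_j)H\quad(j\le J),\qquad\ell_m=0\quad(m>J).$$

Flipping one bit moves one load by $H$. Superscripts $v$ will denote the resulting functions. The marked prosumers encode the bits, while the others ensure that the shared energy nearly determines the price.

Consider the window $0\le t\le JH$. Since $JH\le\omega\le\Delta$ and all $u_m\ge0$, equation (3) gives

$$Y^v(t)-Z^v(t)=A^v(t):=\sum_{j\le J}(\ell_j-t)_+ .$$

This function is $J$-Lipschitz. At $t_k=(J+1-k)H$, for $1\le k\le J$, it takes the value

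$$A^v(t_k)=H\Big[\frac{k(k-1)}2+\sum_{j\le k}v_j\Big].\tag{11}$$

Every unmarked prosumer with $\theta_m-\ell_m\ge\omega$ contributes $s_m$ to the slope of $Y^v$ throughout the window. By Assumption 1, the slope of $Z^v$ there is at least

$$S/2-J\ge S/4\ge J^2 .$$

Let $\xi_k=Z^0(t_k)$ be computed from the all-zero input, so that it does not depend on $v$. By the last claim of Lemma 1,

$$\xi_k\le Z^v(t_k)\le\xi_k+JH .$$

The interval $[t_k-H/J,\,t_k]$ lies in the window, and $Z^v$ increases by at least $JH$ across it. It therefore contains a point $t'$ with $Z^v(t')=\xi_k$. Consequently,

$$\big|P^v(\xi_k)-\xi_k-A^v(t_k)\big|=|A^v(t')-A^v(t_k)|\le H.\tag{12}$$

Define

$$M_k(v)=\frac{\widehat P(\xi_k)-\xi_k}{H}-\frac{k(k-1)}2 .$$

This mechanism is $(1/2)$-differentially private. By (11) and (12), it estimates all prefix sums with expected maximum error at most $\eta^*/H+1$. Then (10) gives

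$$\eta^*\ge H(C_0\log^2J-1).$$

For $S$ above an absolute constant, the right-hand side is at least a constant multiple of $(d/\varepsilon)\Lambda^2$.

**Part 3.** Use the same loads with $J=n$. Since $nH\le\Delta$, the identity $Y^v-Z^v=A^v$ on the window and equation (11) still hold. Thus

$$\frac{\widehat Y(t_k)-\widehat Z(t_k)}H-\frac{k(k-1)}2$$

is a $(1/2)$-differentially private estimate of the prefix sums, with expected maximum error at most $2\eta^*/H$. By (10), $\eta^*\ge C_0H\log^2n/2$ for $n\ge J_0$. ∎
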